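\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textit{Proof:}~}{~$\Box$\medskip}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tw}{\tilde{w}}

\begin{document}

\begin{center}
{\Large \textbf{Strong $L_0$ Isotonic Regression on Arbitrary Dags\\[2pt] and Multidimensional Orders}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:~}
A strong $L_0$ isotonic regression keeps as many labels as possible, then maximizes the number of smallest nonzero errors, and so on.
Stout introduced it, computed it on linear orders, and left general dags and multidimensional orders open.
For $\ell$ labels we give a randomized algorithm, correct with high probability, taking $(m\ell)^{1+o(1)}$ time on a connected dag with $m$ edges and $(n\ell)^{1+o(1)}$ time on $n$ points of any fixed dimension.
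The same bounds hold when ties among $L_0$ regressions are broken by $L_1$ error.
Assuming the Strong Exponential Time Hypothesis for randomized algorithms, the exponents are optimal for both problems, on sparse dags and in dimensions 4 and above.
The algorithm rests on a general result: a closure problem with any number of lexicographically ranked objectives can be solved, with high probability, in time almost linear in the size of the graph plus the number of nonzero weights.

\section{Introduction}

Suppose that loan applicants are described by income, savings, years of employment and repayment record, and that each has been given a credit grade.
Someone who is at least as good as another in all four respects should not have a lower grade, yet recorded grades usually contain such inversions.
A natural repair alters as few grades as it can.
Typically many repairs do so, and one may then prefer a repair in which as many grades as possible move by only one step, then by two steps, and so forth.
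We ask how long it takes to find it.

To fix notation, let $G=(V,E)$ be a connected dag with $n\geq 2$ vertices and $m$ edges, defining a partial order $\prec$.
Let $f$ map $V$ to labels $\lambda_1<\cdots<\lambda_\ell$.
Labels are real numbers, and purely ordinal labels are identified with their ranks.
A function $g$ is \textit{isotonic} if $u\prec v$ implies $g(u)\leq g(v)$, and its \textit{error} at $v$ is $|f(v)-g(v)|$.
It is an \textit{$L_0$ regression} if it is isotonic and has the fewest possible nonzero errors.
Stout~\cite{Stout21} considered the following ways of choosing among these.
\begin{itemize}
\item An \textit{$L_{0,p}$ regression} has least $L_p$ error among the $L_0$ regressions.
\item A \textit{strong $L_0$ regression}, or $L_{0,0}$ regression, is an isotonic function whose errors, sorted in increasing order, form the lexicographically first sequence.
\end{itemize}
Points in $d$-dimensional space are always given the coordinate-wise order.

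For linear orders \cite{Stout21} finds a strong $L_0$ regression in $O(n\ell^2)$ time and an $L_{0,1}$ regression in $O(n\ell)$ time.
For other dags it solves weak versions of these problems, in which the set of unchanged vertices is chosen first.
It closes by pointing out that it has no efficient algorithm for strong $L_0$ regression on general dags or on multidimensional orders.
We prove the following.
\begin{enumerate}
\item Strong $L_0$ and $L_{0,1}$ regressions can be found with high probability in $(m\ell)^{1+o(1)}$ time, and in $(n\ell)^{1+o(1)}$ time for points of fixed dimension (Theorem~\ref{thm:strong}).
\item More generally, one can optimize any ranked list of separable objectives over the label-valued isotonic functions, with no convexity assumption.
The time depends on the number of nonzero costs, and has no factor for the number of objectives (Theorems~\ref{thm:closure} and~\ref{thm:ranked}).
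\item Assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, the times in 1) cannot be reduced by a factor $n^\epsilon$ for 4-dimensional points, nor for dags with $O(n)$ edges.
This holds for $\ell=n^\eta$ with any fixed $0<\eta\leq 1$ (Theorem~\ref{thm:lower}).
\end{enumerate}
In fixed dimension an arbitrary $L_0$ regression, and even an $L_{0,\infty}$ regression, can be found in $n^{1+o(1)}$ time~\cite{Stout21,CKLPPS}.
By 3), choosing the best one under the other two criteria is, conditionally, a harder problem.

We use a word RAM with access to random integers, on which real inputs can be added, subtracted and compared in unit time.
``With high probability'' means that the time bound always holds and the probability of a wrong answer is at most any prescribed inverse polynomial.

\section{Background} \label{sec:background}

Plain $L_0$ regression is a maximum antichain problem on the violating pairs~\cite{FVD,Stout21}.
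For secondary objectives the known approach uses a node for every vertex and label.
Rademaker, De Baets and De Meyer~\cite{RDD} did this for relabeling, and the construction is standard for nonconvex separable costs~\cite{Ishikawa,Bach}.
It leads to Picard's closure problem~\cite{Picard}, of which we need a ranked form.

A set $U$ of nodes of a digraph $(N,A)$ is \textit{closed} if no arc enters it.
For $w\in\mathbb{R}^N$ let $w(U)=\sum_{v\in U}w(v)$.
In the \textit{ranked closure problem} we are given $w_1,\ldots,w_J$, each as a nonempty list of its nonzero entries, and seek a closed set that lexicographically minimizes $(w_1(U),\ldots,w_J(U))$.
The size of the problem is
$$M=|N|+|A|+\sum_j|\supp(w_j)|.$$

If $J$ is constant and the weights are polynomially bounded integers, then the objectives can be merged and one maximum flow suffices~\cite{CKLPPS,Brand,NearLinear}.
In particular, our upper bound for $L_{0,1}$ already follows from known results when the labels are small integers.
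Strong $L_0$ regression, however, has an objective for each possible error.
There are up to $\ell$ of these for ordinal labels and up to $\Theta(\ell^2)$ for real ones.
Solving them one after another takes $J$ flow computations, and merging them produces numbers with $J$ digits.
A flow algorithm that only adds and compares capacities could be run on vectors of length $J$, but each operation would then take up to $J$ steps.
Thus a faster flow algorithm, even a strongly polynomial one, does not by itself remove the factor $J$.
The difficulty is that an objective with few nonzero weights may require a search of the entire graph.
A similar difficulty appears in strongly polynomial flow algorithms, where it is handled by maintaining transitive closures or covers~\cite{Orlin13,DOSV}.

We use two data structures for undirected graphs.
In both statements the graph has $O(M)$ vertices and edges, and lengths are positive integers bounded by a polynomial in $M$.
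Both structures are deterministic, are initialized in $M^{1+o(1)}$ time, and process polynomially many edge insertions and deletions in $M^{o(1)}$ amortized time each.
We write $\gamma\geq2$ for a sufficiently large integer of size $M^{o(1)}$.

\begin{theorem}[Chen, Kyng, Liu, Meierhans, Probst Gutenberg {\cite[Section 3]{CKLMP}}] \label{thm:cycle}
Let each edge also have a polynomially bounded integer gain, which changes sign when the edge is traversed backwards.
One can explicitly maintain a forest $F$ made of copies of vertices and edges of the graph, and after each update report a closed walk, given as at most $\gamma$ paths of $F$ and single edges.
The ratio of gain to length of this walk is at least $1/\gamma$ times the largest such ratio of any circulation.
\end{theorem}

This is their min-ratio cycle structure, with the gradient negated.
The walk is the image of a cycle among the copies and is measured there, so a repeated edge counts toward its length each time.
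An edge of $F$ may also join two copies of one vertex, in which case it has no length or gain.

\begin{theorem}[Kyng, Meierhans, Probst Gutenberg {\cite[Theorem 1.1]{KMP}}] \label{thm:sparsifier}
Let $B$ be a set of terminals, to which vertices may be added and removed at the cost of an update.
One can maintain a graph with at most $\gamma(|B|+1)$ vertices and edges in which the distance between any two terminals is between 1 and $\gamma$ times their true distance.
\end{theorem}

We also use deterministic almost-linear time minimum-cost flow~\cite{Brand} and dynamic trees~\cite{ST,Top}.
Several ideas are borrowed as well.
Contracting an arc once its flow becomes large is how \cite{CKLMP} maintains strongly connected components.
Rebuilding a level of a structure when it fails to give progress is from~\cite{CKLPPS}.
Replacing a flow update by a random unbiased one appears in~\cite{BGS}.
Charging each scale to the nodes whose weight is significant at that scale is from~\cite{Orlin93,Orlin13}.
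What we add is a way of pushing flow from many sources to many sinks in fixed proportions, so that a single potential function pays for all of the objectives.

\section{Ranked Closure} \label{sec:closure}

This section proves

\begin{theorem} \label{thm:closure}
A ranked closure problem of size $M$, with real weights and any number of objectives, can be solved with high probability in $M^{1+o(1)}$ time.
\end{theorem}

The algorithm gives every arc a length, changes the lengths at random, and contracts an arc when it becomes short.
The changes are chosen so that the sum of the logarithms of the lengths drifts downward, which bounds the time.
Meanwhile the sum of the reciprocal lengths across an optimal cut has almost no upward drift, so that cut is unlikely to be destroyed.
The lengths are never reset between objectives.

\subsection{Lengths, Flows and Steps}

Add nodes $s$ and $t$ of weight 0, with arcs from $s$ to all other nodes and from all other nodes to $t$.
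A \textit{cut} is a closed set that contains $s$ but not $t$.
Cuts correspond to the closed sets of the original graph.
From now on $(N,A)$ and $M$ refer to the enlarged problem.
Set
$$Z=M^4,\qquad Y=M^8,\qquad R=4M^5,\qquad \rho=2\gamma^2,\qquad \Gamma=8\rho,$$
$$\nu=\left\lceil\sqrt{\log M/\log\Gamma}\,\right\rceil,\quad K=\lceil M^{1/\nu}\rceil+1,\quad \theta=\Gamma^{-\nu-1}/4,\quad \kappa=\theta/\gamma,\quad \delta=\kappa/4 .$$
Since $\Gamma=M^{o(1)}$, both $K$ and $1/\delta$ are $M^{o(1)}$.
We may assume that $M$ is large, and in particular that $M\geq16$ and $\delta\geq1/M$.

Each arc $e$ is either \textit{free} or \textit{contracted}.
A free arc has an integer length $\mu_e\in[Z,Y]$, and its gain equals its length.
A contracted arc has length $\mu_e=1$ and gain 0.
Initially all arcs are free and have length $Y$.
The components formed by the contracted arcs are \textit{classes}, and a class is \textit{inner} if it contains neither $s$ nor $t$.
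A cut is \textit{alive} if no contracted arc leaves it, that is, if it is a union of classes.

A \textit{flow} $h$ gives each arc a forward amount $h_e^+$ and a backward amount $h_e^-$, both nonnegative integers.
Its \textit{reverse} exchanges the two.
It \textit{routes} the demand $b\in\mathbb{Z}^N$ if the net outflow at each node $v$ is $b(v)$.
Its length and gain are
$$\|h\|=\sum_e\mu_e(h_e^++h_e^-),\qquad \gain(h)=\sum_{e\ \mathrm{free}}\mu_e(h_e^+-h_e^-).$$
A closed walk is a flow that routes 0.
Let $\opt(b)$ be the least length of a flow that routes $b$.

A nonzero flow $h$ is \textit{good} if $\gain(h)\geq\kappa\|h\|$.
A \textit{step along $h$} draws an arc $e$ and a sign $\sigma=\pm1$ with probability $\mu_eh_e^\sigma/\|h\|$.
If $e$ is contracted, no length changes.
Otherwise
\begin{equation} \label{eq:step}
\mu_e\leftarrow\min\left\{Y,\ \left\lceil\frac{\mu_e}{1+\sigma\delta}\right\rceil\right\},
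\end{equation}
and $e$ becomes contracted if this value is less than $Z$.

\subsection{Storing and Finding Flows}

A flow may use far more arcs than we have time to list, so flows are stored implicitly.

\begin{lemma} \label{lem:store}
Given a structure as in Theorem~\ref{thm:cycle}, a flow can be stored so that each of the following takes $M^{o(1)}$ amortized time:
adding a multiple of an edge or of a path of $F$;
setting the flow to zero;
reading and erasing the amounts on one arc;
finding the length and gain;
and drawing the pair $(e,\sigma)$ of a step.
An arc must be erased from the flow when its length changes.
Updates of the structure still take $M^{o(1)}$ amortized time.
\end{lemma}

\begin{proof}
Give each edge of $F$ a counter for each direction, and keep a balanced search tree with two further counters for each arc.
An amount is the sum of the corresponding counters.
When an edge leaves $F$, move its counters to the search tree.
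To read or erase an arc, delete and reinsert it in the structure, which removes its old copies from $F$.

Maintain a top tree~\cite{Top} on $F$.
A traversal of an arc has one of three types: forward on a free arc, backward on a free arc, or on a contracted arc.
For each type, a cluster stores the sum of counter times length over its edges, and the length of that type along its cluster path in each direction.
It also stores a pending reset and a pending path addition for each direction.
These can be passed down when a cluster is split and recomputed when clusters are joined, in constant time.

Keep the trees of $F$ that have nonzero totals in another search tree, and store subtree sums in both search trees.
The sums give the length and gain, and a draw is a random descent in proportion to them.
A reset marks the trees with nonzero totals and is charged to the operations that created them.
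\end{proof}

A \textit{workspace} consists of three structures on $(N,A)$ with the current lengths.
One is that of Theorem~\ref{thm:cycle} with the current gains, and its output is called \textit{the reported walk}.
The second is that of Theorem~\ref{thm:cycle} with all gains set to zero.
The third is that of Theorem~\ref{thm:sparsifier}.

\begin{lemma} \label{lem:route}
Given a workspace and a polynomially bounded demand $b$ with $b(N)=0$, a flow that routes $b$ and has length at most $\rho\cdot\opt(b)$ can be found and stored in $(1+|\supp(b)|)M^{o(1)}$ amortized time.
\end{lemma}

\begin{proof}
Make $\supp(b)$ the terminal set in Theorem~\ref{thm:sparsifier}, and route $b$ optimally and integrally in the small graph~\cite{Brand}.
The cost is at most $\gamma\cdot\opt(b)$.
Use dynamic trees~\cite{ST} to decompose the result into $(1+|\supp(b)|)M^{o(1)}$ paths between terminals, listing only their ends and amounts.
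Since true distances are no larger than those in the small graph, it suffices to find, for nodes $u\neq v$ at distance $x$, a walk from $u$ to $v$ of length at most $2\gamma x$.

Insert into the zero-gain structure a temporary edge from $v$ to $u$, of length 1 and gain 1.
The best ratio is at least $1/(x+1)$.
Hence the closed walk it returns has some gain $j\geq1$ and length at most $j\gamma(x+1)$.
This walk has $j$ more forward than backward traversals of the temporary edge.
In their cyclic order, a forward traversal is therefore followed by another forward one at least $j$ times.
The part between two such traversals is a walk from $u$ to $v$, and the shortest of these parts has length at most $\gamma(x+1)\leq2\gamma x$.

All copies of the temporary edge entered $F$ during its insertion.
Locating them on the $\gamma$ paths and measuring the parts thus takes $M^{o(1)}$ times the time of that insertion.
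Add the required multiple of the shortest part to the stored flow, and delete the temporary edge.
\end{proof}

\subsection{Phases}

The objectives are processed in order.
Let $w$ be the current one, and let $W$ be the largest value of $|w(S)|$ over the inner classes $S$, or 0 if there are none.
If $W=0$, then all alive cuts have the same $w$-weight, and we go on to the next objective.

Otherwise a \textit{phase} begins.
For each inner class $S$, round $Rw(S)/W$ toward zero and place the resulting integer on one node of $S$.
Call this vector $\tw$, and let $\Lambda=|\supp(\tw)|+2\leq M$.
Both stay fixed during the phase.
For an integer $k$ with $|k|\leq RM$, define
$$b_k=\tw-k\mathbf{1}_s+(k-\tw(N))\mathbf{1}_t .$$
Then $b_k(N)=0$, $\|b_k\|_1\leq4RM$, and $b_k(U)=\tw(U)-k$ for every cut $U$.
The number $k$ serves as a guess of the least $\tw$-weight of an alive cut.
The phase ends when, with the lengths then in force, we have a flow of length less than $YM$ that routes some $b_k$.

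\begin{lemma} \label{lem:phase}
\begin{itemize}
\item[a)] If the cuts $U,U'$ are alive at the start of a phase and $w(U)\leq w(U')$, then $\tw(U)\leq\tw(U')+M$.
\item[b)] At the end of the phase $|w(S)|\leq W/2$ for every inner class $S$.
\item[c)] The sum of $\Lambda$ over all phases of all objectives is $O(M\log M)$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $M$ classes and each rounding error is less than 1, which gives a).
For b), the net flow out of $S$ is $\tw(S)$, and it crosses only free arcs.
Thus $|\tw(S)|<YM/Z=R/4$, and $|w(S)|\leq(R/4+M)W/R\leq W/2$.

For c), fix $w$.
The nonempty sets $S\cap\supp(w)$ change only by merging, so fewer than $2|\supp(w)|$ of them ever occur.
Each determines $w(S)$, and it contributes to $\supp(\tw)$ only if $W/R\leq|w(S)|\leq W$.
By b) this happens in $O(\log M)$ phases.
Finally, $\Lambda\leq3|\supp(\tw)|$.
\end{proof}

We keep the classes in a union-find structure and their nonzero weights in a heap.
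Each entry of $\tw$ is found by long division, using $O(\log M)$ additions and comparisons.
By c), this bookkeeping takes $M\log^{O(1)}M$ time in all.

\subsection{Runs}

A \textit{run} with guess $k$ tries to make $\Lambda$ steps in one workspace, as shown in Figure~\ref{fig:run}.
It maintains a flow $h=h_0+\cdots+h_\nu$ whose summands are stored separately.
Every rebuild makes $h$ route $b_k$, so this is true at the start of each iteration.

\begin{figure}[ht]
\begin{tabbing}
\hspace{0.25in}\=\hspace{0.25in}\=\hspace{0.25in}\=\kill
\textsf{Rebuild}$(i)$:\\
\> set $h_0,\ldots,h_i$ to zero\\
\> $b=b_k-(\mbox{demand routed by }h_{i+1}+\cdots+h_\nu)$\\
\> $h_i=$ the flow given by Lemma~\ref{lem:route} for $b$\\[6pt]
\textsf{Run}$(k)$:\\
\> \textsf{Rebuild}$(\nu)$;~ $\tau=0$\quad\{scheduled rebuild\}\\
\> \textsf{loop}\\
\>\> \textsf{if} $\|h\|<YM$ \textsf{then return} \textit{finished}\\
\>\> \textsf{if} $\tau=\Lambda$ \textsf{then return} \textit{full}\\
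\>\> \textsf{if} the reported walk is good or $h$ is good \textsf{then}\\
\>\>\> step along one that is good, erasing the drawn arc from every $h_i$\\
\>\>\> $\tau=\tau+1$\\
\>\>\> \textsf{Rebuild}$(i)$ for the largest $i$ such that $K^i$ divides $\tau$\quad\{scheduled rebuild\}\\
\>\> \textsf{else}\\
\>\>\> \textsf{Rebuild}$(i)$ for an $i$ that maximizes $\Gamma^i\|h_i\|$\quad\{repair\}\\
\>\>\> \textsf{if} $\|h_i\|$ is more than half of its previous value \textsf{then return} \textit{failed}
\end{tabbing}
\caption{A run with guess $k$} \label{fig:run}
\hrulefill
\end{figure}

\begin{lemma} \label{lem:runtime}
A run takes $\Lambda M^{o(1)}$ amortized time.
\end{lemma}

\begin{proof}
An arc is erased when its length changes, so $\|h_i\|$ can increase only in \textsf{Rebuild}$(i)$.
Any two nodes are within distance $2Y$ of each other, so $\opt(b_k)\leq8RMY$ at all times.
When $h_i$ is built,
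$$\|h_i\|\leq\rho\Big(\opt(b_k)+\sum_{j>i}\|h_j\|\Big).$$
By downward induction $\|h_i\|\leq\rho(1+\rho)^{\nu-i}\cdot8RMY$.
Thus all lengths and demands are polynomially bounded.

A repair at level $i$ requires $\|h_i\|\geq1$, and it either halves $\|h_i\|$ or ends the run.
So there are $O(\log M)$ repairs at level $i$ for each scheduled rebuild at level $i$.

Since $K^\nu>\Lambda$, level $\nu$ has one scheduled rebuild.
Its demand has at most $\Lambda$ nonzero entries.
A level $i<\nu$ has at most $\Lambda/K^i$ scheduled rebuilds.
Its demand is zero just after any rebuild at a higher level, which happens at least once every $K^{i+1}$ steps.
In between, the demand changes only at the ends of erased arcs, by the amounts read when they are erased.
It can therefore be maintained explicitly, and it has at most $2K^{i+1}$ nonzero entries.
By Lemma~\ref{lem:route} each level costs $\Lambda KM^{o(1)}$.
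The remaining work is $M^{o(1)}$ per iteration by Lemma~\ref{lem:store}, which is also used to evaluate and sample the reported walk.
\end{proof}

\begin{lemma} \label{lem:fail}
If a run with guess $k$ fails, then some cut $U$ that was alive at its start has $\tw(U)<k$.
\end{lemma}

\begin{proof}
Suppose there is no such cut, and consider the state just before any repair.
Contractions only remove cuts from the alive family, so $b_k(U)\geq0$ for every cut $U$ that is alive now.
Add the reverse of each contracted arc to the digraph.
The sets that no arc enters are then $\emptyset$, $N$, and the alive cuts.
By Gale's theorem~\cite{Gale}, $b_k$ is routed by a flow $y$ that uses free arcs only in the forward direction.
Take $y$ to be integral and acyclic.
Its length on contracted arcs is then at most $M\|b_k\|_1\leq16M^7\leq\theta YM$.
Since $\|h\|\geq YM$,
$$\gain(y)\geq\|y\|-\theta\|h\| .$$

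The flow $h$ is not good, so $\gain(h)\leq\theta\|h\|$.
The reported walk is not good either, so no circulation has ratio above $\gamma\kappa=\theta$.
Applying this to the sum of $y$ and the reverse of $h$ gives
$$\|y\|-2\theta\|h\|\ \leq\ \gain(y)-\gain(h)\ \leq\ \theta(\|y\|+\|h\|),$$
and hence $\|y\|\leq4\theta\|h\|$.

By the choice of $i$ we have $\|h_j\|\leq\Gamma^{i-j}\|h_i\|$ for all $j$.
Therefore $\sum_{j>i}\|h_j\|\leq2\|h_i\|/\Gamma$ and $\|h\|\leq2\Gamma^\nu\|h_i\|$.
The latter gives $\|y\|\leq2\|h_i\|/\Gamma$.
The demand in \textsf{Rebuild}$(i)$ is routed by $y$ together with the reverses of $h_{i+1},\ldots,h_\nu$, and these have total length at most $4\|h_i\|/\Gamma$.
So the new $h_i$ has length at most $4\rho\|h_i\|/\Gamma=\|h_i\|/2$, and the repair does not fail.
\end{proof}

\subsection{Choosing the Guess}

A guess that is too large may fail, and one that is too small may destroy the optimal cut.
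Binary search finds a suitable guess.
However, keeping a run after seeing that it succeeded would bias its random choices.
We therefore decide to keep a run before it is made.

A phase is a sequence of \textit{rounds}.
Let $r=\lceil\log_2(2RM+1)\rceil$.
There are workspaces numbered $0,\ldots,r$, initialized once for the entire algorithm.
At the start of a round they all hold the same \textit{official} lengths.
A round proceeds as follows.
\begin{enumerate}
\item Choose $I$ uniformly from $\{0,\ldots,r\}$. Set $\mathit{lo}=-RM$ and $\mathit{hi}=RM+1$.
\item Make trials $0,1,2,\ldots$ until $\mathit{hi}=\mathit{lo}+1$.
Trial 0 has guess $k=\mathit{lo}$, and later trials have guess $k=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$.
For $i\neq I$, trial $i$ is a run in workspace $i$, which sets $\mathit{hi}=k$ if it fails and $\mathit{lo}=k$ otherwise.
Trial $I$ makes no run and sets $\mathit{lo}=k$.
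\item If trial $I$ was the last one to set $\mathit{lo}$, make a run with guess $\mathit{lo}$ in workspace $I$.
This run and its steps are official, whatever it returns.
If it returns \textit{finished}, the phase ends with this round.
\item Clear the stored flows and bring all workspaces to the official lengths.
\end{enumerate}
Trial 0 cannot fail, by Lemma~\ref{lem:fail}.
The last item takes $O(\Lambda)$ updates per workspace, so a round takes $\Lambda M^{o(1)}$ amortized time.
Outside of a trial, classes and alive cuts always refer to the official state.
Fix an optimal cut $U^*$ of the ranked problem.

\begin{lemma} \label{lem:round}
Condition on any history before a round.
\begin{itemize}
\item[a)] With probability at least $1/(r+1)$ the round ends the phase or makes $\Lambda$ official steps.
\item[b)] If $U^*$ is alive and an official run begins with guess $k$, then $b_k(U^*)\leq M$.
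\end{itemize}
\end{lemma}

\begin{proof}
For a), give each workspace its own random bits and fix them.
Consider the search in which every trial makes its run, and let $I^*$ be the last trial that sets $\mathit{lo}$.
This is independent of $I$.
Each workspace is used at most once, so if $I=I^*$ then the round has the same trials and outcomes as that search.
Its official run is then the run of trial $I^*$, which does not fail.

For b), the claim is immediate if $k=RM$.
Otherwise the guess $k+1$ has failed, so some alive cut $U$ has $\tw(U)\leq k$.
All alive cuts agree on the earlier objectives, and hence $w(U^*)\leq w(U)$.
Lemma~\ref{lem:phase}a gives $\tw(U^*)\leq k+M$.
\end{proof}

\subsection{Time and Correctness}

For a free arc let $x_e=Y/\mu_e\geq1$, using the official lengths.
For a contracted arc, freeze $x_e$ at the value given by the last application of~(\ref{eq:step}), so that $M^4<x_e\leq2M^4$.
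Every official step uses fresh random bits, drawn after the run was declared official.

\medskip\noindent\textit{Time.}~
Let $\Phi=\sum_e\ln x_e$, which starts at 0 and never exceeds $M\ln(2M^4)$.
If a step draws a free arc with sign $\sigma$, then $\Phi$ changes by at least
$$\ln(1+\sigma\delta)-2/Z\ \geq\ \sigma\delta-\delta^2-2/Z .$$
Steps are made along good flows, so the conditional expected increase at each official step is at least $\kappa\delta-\delta^2-2/Z\geq\delta^2$.
The expected number of official steps, over all objectives, is therefore at most $M\ln(2M^4)/\delta^2$.
By Lemmas~\ref{lem:round}a and~\ref{lem:phase}c, the expected sum of $\Lambda$ over all rounds is at most
$$(r+1)\left(M\ln(2M^4)/\delta^2+O(M\log M)\right)=M^{1+o(1)} .$$
We abandon the computation if the sum would exceed ten times this bound, which happens with probability at most $1/10$.
The time is then always $M^{1+o(1)}$, and there are at most $M^2$ official steps.

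\medskip\noindent\textit{Correctness.}~
Let $\Psi$ be the sum of $x_e$ over the arcs leaving $U^*$, stopped when one of them is contracted.
Initially $\Psi\leq M$.
A step that draws a free arc $e$ replaces $x_e$ by at most
$$\max\{1,(1+\sigma\delta)x_e\}\ \leq\ x_e+\sigma\delta x_e+\delta .$$
Suppose that $U^*$ is alive and an official step is made along a flow $y$ that routes $b$.
No arc enters $U^*$, and the arcs leaving it are free.
So the conditional expected increase in $\Psi$ is at most
$$\delta+\sum_{e\ \mathrm{leaving}\ U^*}\frac{\mu_e(y_e^+-y_e^-)}{\|y\|}\,\delta x_e\ =\ \delta+\frac{\delta\,Y\,b(U^*)}{\|y\|}.$$
If $y$ is the reported walk, then $b=0$.
If $y=h$, then $b(U^*)\leq M$ by Lemma~\ref{lem:round}b, and $\|y\|\geq YM$.
In both cases the expected increase is at most $2\delta\leq1$.
The final value of $\Psi$ thus has expectation at most $M+M^2$.
It exceeds $M^4$ if an arc leaving $U^*$ is contracted, so by Markov's inequality $U^*$ stays alive with probability at least $1-2/M^2$.

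After the last objective, output the set of nodes that can reach $s$ along arcs and reversed contracted arcs, discarding it if it contains $t$.
If $U^*$ is alive, then this set is contained in $U^*$ and is itself an alive cut.
All alive cuts now agree on every objective, so it is optimal.

One execution therefore succeeds with probability more than $1/2$.
Make $O(\log M)$ independent executions and keep the best cut, comparing two cuts in $O(M)$ time.
This proves Theorem~\ref{thm:closure}.~$\Box$

\section{Regression on Dags and Multidimensional Orders} \label{sec:regression}

A \textit{separable objective} has the form $\sum_{v\in V}c(v,g(v))$, where the real costs $c(v,\lambda_i)$ are arbitrary.

\begin{theorem} \label{thm:ranked}
Given $\ell$ labels and a ranked list of separable objectives, specified by $z$ nonzero costs in all, a lexicographically optimal label-valued isotonic function can be found with high probability in
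\begin{itemize}
\item[a)] $(m\ell+z)^{1+o(1)}$ time on a connected dag with $m$ edges, and
\item[b)] $(n\ell+z)^{1+o(1)}$ time on $n$ points of fixed dimension $d$.
\end{itemize}
\end{theorem}

\begin{proof}
For a), create a node $(v,i)$ for each $v\in V$ and $1\leq i<\ell$, standing for the statement $g(v)\leq\lambda_i$.
Add arcs $(v,i+1)\to(v,i)$, and arcs $(u,i)\to(v,i)$ for each $(u,v)\in E$.
The closed sets correspond exactly to the label-valued isotonic functions.
For the $j$th objective let $w_j(v,i)=c_j(v,\lambda_i)-c_j(v,\lambda_{i+1})$.
The weight of a closed set then differs from the objective by the constant $\sum_vc_j(v,\lambda_\ell)$.
There are at most $2z$ nonzero weights, and Theorem~\ref{thm:closure} applies after dropping any $w_j$ that is zero.

For b), the order can be embedded in a dag of size $O(n\log^dn)$, in time of the same order~\cite{Stout15}.
Give the added vertices zero costs.
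Every isotonic function on the points extends to them, by taking the largest value at a preceding point, or $\lambda_1$ if there is none.
Now use the construction in a).
\end{proof}

\begin{theorem} \label{thm:strong}
Given a label function with $\ell$ labels, a strong $L_0$ regression and an $L_{0,1}$ regression can be found with high probability in $(m\ell)^{1+o(1)}$ time on a connected dag, and in $(n\ell)^{1+o(1)}$ time on points of fixed dimension.
This holds whether regression values must be labels or may be arbitrary real numbers.
\end{theorem}

\begin{proof}
First suppose the values must be labels.
Sort the $n\ell$ numbers $|f(v)-\lambda_i|$, and let $0=e_1<e_2<\cdots$ be the distinct ones.
Let $c_j(v,\lambda_i)$ be $-1$ if $|f(v)-\lambda_i|=e_j$ and 0 otherwise.
These ranked objectives define strong $L_0$ regression.
Each pair $(v,\lambda_i)$ has a nonzero cost in exactly one of them, so $z=n\ell$.
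For $L_{0,1}$, use $c_1$ followed by the cost $|f(v)-\lambda_i|$.

It remains to show that other real values do not help.
Suppose an isotonic function $g$ takes a value $x$ that is not a value of $f$, and let $S=g^{-1}(x)$.
Move the common value on $S$ until it first meets a value of $f$ or another value of $g$.
This preserves isotonicity and loses no zero error.
For strong $L_0$, move toward the nearest value of $f$ on $S$, which lowers the smallest error on $S$ and so improves the sorted sequence.
For $L_{0,1}$, the $L_1$ error is linear during the move, so choose a direction in which it does not increase.
Each move reduces the number of values of $g$ that are not values of $f$, so repeating it ends with a label-valued function that is at least as good.
\end{proof}

Given the costs $|f(v)-\lambda_i|^p$, Theorem~\ref{thm:ranked} also finds label-valued $L_{0,p}$ regressions within these times.

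\section{Lower Bounds} \label{sec:lower}

In the Orthogonal Vectors problem we are given two lists of $T$ vectors in $\{0,1\}^D$, and ask whether some vector of the first list is orthogonal to some vector of the second.
SETH implies that for every $\epsilon>0$ there is a $D=O(\log T)$ for which this cannot be decided in $O(T^{2-\epsilon})$ time~\cite{Williams}.

\begin{theorem} \label{thm:lower}
Assume SETH for randomized algorithms, and fix $0<\epsilon<\eta\leq1$.
No algorithm, even with bounded error probability, finds a strong $L_0$ regression in $O(n^{1+\eta-\epsilon})$ time for every label function with at most $n^\eta$ labels on $n$ points in 4 dimensions.
The same is true of $L_{0,1}$ regression, and both statements also hold for dags with $O(n)$ edges.
The labels can be taken to be consecutive integers.
\end{theorem}

We build an instance with one maximum set of unchanged vertices for each vector in part of the first list.
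The secondary objective will prefer a vector that has an orthogonal partner.

\subsection{The Construction}

Let $\alpha_1,\ldots,\alpha_q$ be vectors from the first list.
Write the second list as $\beta_{r,i}$, $1\leq r\leq q$, $1\leq i\leq c$, repeating vectors so that each occurs at least 4 times.
By appending to each $\alpha$ its complement, and to each $\beta$ zeros, we may assume that every $\alpha$ has exactly $D/2$ zeros.
Extend $\alpha_p$ periodically to all $p$ in $P=\{-5q,\ldots,5q\}$.
For each \textit{index} $p\in P$ create:
\begin{itemize}
\item a \textit{shield} $p$, with label $4p$;
\item an \textit{anchor} $(j,p)$, with label $4p+1$, for each $j$ such that $\alpha_p[j]=0$;
\item \textit{blockers} $(j,p,i)$ and \textit{witnesses} $(p,i)$, with label $4p+2$, for all $1\leq j\leq D$ and $1\leq i\leq c$;
\item $Q$ \textit{floors} with label $4p$ and $Q$ \textit{ceilings} with label $4p+1$.
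\end{itemize}
Here $Q-1=1+D/2+(D+1)c$ is the number of vertices in the first three items.
For $1\leq r\leq q$ the witness $(3q+r,i)$ is \textit{real} and represents $\beta_{r,i}$.
The other witnesses are \textit{dummies}.

Some vertices have no index.
For each $j$ there is a \textit{hub} $j$ with label $-20q$.
There are also $Q'$ extra floors with label 4 and $Q'$ extra ceilings with label $4q+1$, where $Q'$ is one more than the number of all other vertices.
Thus $n=O(qcD)$, and the labels lie in a range of $40q+3$ consecutive integers.
The order is generated by the following rules, which need $O(n)$ edges.
\begin{enumerate}
\item The floors in order of label, followed by the dummies, form a chain below all other vertices.
The ceilings in order of label form a chain above all other vertices.
\item Anchor $(j,p)$ $\prec$ hub $j$ $\prec$ blocker $(j,p',i)$, for all $p,p',i$.
\item Anchor $(j,p)$ $\prec$ shield $p-1$, and shield $p$ $\prec$ shield $p-1$.
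\item Witness $(3q+r,i)$ $\prec$ blocker $(j,r-q,i)$ whenever $\beta_{r,i}[j]=1$. These blockers are called \textit{linked}.
\end{enumerate}

To realize this order in 4 dimensions, number the pairs $(p,i)$ as $\pi(p,i)=1,\ldots,c|P|$, and let $H=c|P|+1$.
Use the coordinates
$$
\begin{array}{lll}
\mbox{anchor }(j,p) & (j,\,-j,\,p-2H,\,-p-2H) &\\
\mbox{shield }p & (D+1,\,0,\,-H,\,-p-1-2H) &\\
\mbox{hub }j & (j,\,-j,\,-H,\,-H) &\\
\mbox{blocker }(j,p,i) & (j,\,-j,\,x,\,-x) & x=\pi(p,i)\mbox{ if linked, else }\pi(p,i)+\frac12\\
\mbox{real witness }(3q+r,i) & (0,\,-D-1,\,x,\,-x) & x=\pi(r-q,i).
\end{array}
$$
Comparing coordinates gives exactly the relations generated by rules 2--4.
Place the two chains of rule 1 far out on the main diagonal.

As in~\cite{Stout21}, a set of vertices is \textit{$f$-isotonic} if $f$ is isotonic on it.
The $L_0$ regressions are the isotonic functions that agree with $f$ on such a set of maximum size.
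For $1\leq a\leq q$, let $C_a$ consist of the floors with label at most $4a$, the ceilings with label at least $4a+1$, and the shield and anchors of index $a$.

\begin{lemma} \label{lem:states}
The $f$-isotonic sets of maximum size are exactly $C_1,\ldots,C_q$.
\end{lemma}

\begin{proof}
The shield and anchors of one index are mutually incomparable, so $C_a$ is $f$-isotonic.
Its size is $2Q'+(|P|+1)Q+D/2+1$, whatever the value of $a$.

A maximum set $C$ therefore has more than $2Q'$ vertices, so it contains an extra floor and an extra ceiling.
Let $4a$ be the largest label of a floor in $C$, and $4a'+1$ the smallest label of a ceiling in $C$.
Then $1\leq a\leq a'\leq q$, and the members of $C$ that are neither floors nor ceilings have labels in $[4a,4a'+1]$.
Counting these gives
$$|C|\leq|C_a|-(a'-a)Q+(a'-a)(Q-1).$$
Hence $a'=a$ and $C=C_a$.
\end{proof}

Requiring $g=f$ on $C_a$ confines each vertex to an interval.
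Its \textit{trimmed value} is the point of that interval closest to its label.
Outside $C_a$ the intervals are as follows.
\begin{itemize}
\item The value $4a$ is forced on the floors, on the dummies, and on the anchors and shields of index $p>a$.
\item The value $4a+1$ is forced on the ceilings, on the shields of index $p<a$, and on the hubs and blockers whose $j$ satisfies $\alpha_a[j]=0$.
\item Every other vertex has the interval $[4a,4a+1]$.
Its trimmed value is $4a+1$ if it is a real witness or a blocker of index $p\geq a$, and $4a$ otherwise.
\end{itemize}
Call a real witness \textit{blocked} if its vector is not orthogonal to $\alpha_a$.
Equivalently, it precedes a linked blocker whose trimmed value is $4a$.
These pairs are the only violations among the trimmed values.
Let $g_a$ take the value $4a$ on the blocked witnesses and the trimmed value elsewhere.
Let $\bar g_a$ be the same function with all real witnesses at $4a$.
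Both are isotonic.

Since every $\alpha_p$ has $D/2$ zeros, the list above shows:
\begin{quote}
$(*)$~ Under $\bar g_a$, the multiset of errors at the vertices of index $p$ depends only on $p-a$. Each nonzero one is at least $4|p-a|-2$.
\end{quote}

\subsection{Strong $L_0$}

Let $g\neq g_a$ be isotonic and agree with $f$ on $C_a$.
Under either function the real witnesses have errors between $8q$ and $16q$, exclusive, while the linked blockers have errors below $8q$.
Only at a blocked witness can $g$ have a smaller error than $g_a$.
If this never happens, then $g$ is worse than $g_a$.
If it does, then $g$ also raises a linked blocker above its trimmed value.
Let $e<8q$ be the error of that blocker under $g_a$.
For every $e'\leq e$, the function $g$ has no more errors of size at most $e'$ than $g_a$ does, and for $e'=e$ it has fewer.
So again $g$ is worse.
By Lemma~\ref{lem:states}, every strong $L_0$ regression is one of $g_1,\ldots,g_q$.

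The functions $\bar g_1,\ldots,\bar g_q$ have the same number of zero errors.
The hubs have errors above $16q$.
By $(*)$, the nonzero errors of size at most $16q$ come from indices with $|p-a|\leq4q$, and all such indices lie in $P$.
Hence the multiset of errors of size at most $16q$ is the same for all $\bar g_a$.

If $\alpha_a$ has no orthogonal partner, then $g_a=\bar g_a$.
If it has one, then $g_a$ is obtained from $\bar g_a$ by lowering some errors in this common multiset.
Thus a strong $L_0$ regression uses an $a$ for which $\alpha_a$ has an orthogonal partner, whenever there is such an $a$.

\subsection{$L_{0,1}$}

Let $\phi(a)=\|f-\bar g_a\|_1$, and let $o(a)$ be the number of real witnesses that are not blocked.
Either $o(a)=0$ or $o(a)\geq4$.
For an isotonic function that agrees with $f$ on $C_a$, the $L_1$ error is that of the trimmed values plus the $L_1$ distance to them.
Each blocked witness, together with its own linked blockers, adds at least 1 to this distance.
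So $g_a$ is optimal for $C_a$, with error $\phi(a)-o(a)$.
We add vertices to cancel the variation in $\phi$, assuming $q\geq2$.

Let $F(p-a)$ be the sum of the errors in $(*)$.
Then
$$\phi(a+1)-\phi(a)=F(-5q-a-1)-F(5q-a)+4D .$$
On the positive integers and on the negative integers, $F(x)$ increases by $4(2Q-1)$ for each unit increase in $|x|$.
So $\phi$ has second difference $8(2Q-1)\geq8$.
It follows that the integers
$$\xi_a=\lfloor\phi(a+1)/4\rfloor-\lfloor\phi(a)/4\rfloor,\qquad1\leq a<q,$$
are nondecreasing.
Their absolute values are $O(qQ)$.

Let $X=\max\{0,\xi_{q-1}\}$, and insert $X$ vertices with label $20q$ at the bottom of the ceiling chain.
For $2\leq p\leq q$, insert vertices with label $-20q$ into the floor chain just above the floors of index $p$.
Choose their numbers so that, for each $1\leq a<q$, exactly $X-\xi_a$ of them have $p>a$.
Increase $Q'$ to account for the new vertices.
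We still have $n=O(qcD)$.
Each new vertex conflicts with all extra floors or with all extra ceilings, so Lemma~\ref{lem:states} remains true.

Given $C_a$, the two kinds of new vertex take their trimmed values $4a+1$ and $4\min\{a,p\}$ without creating a violation.
Going from $a$ to $a+1$ changes their total error by $-4X+4(X-\xi_a)=-4\xi_a$.
The least $L_1$ error for $C_a$ is now
$$\mbox{constant}+(\phi(a)\bmod4)-o(a).$$
Hence an $L_{0,1}$ regression also uses an $a$ for which $\alpha_a$ has an orthogonal partner, whenever there is one.

\medskip
To finish the proof of Theorem~\ref{thm:lower}, take $q=\lfloor T^\eta/50\rfloor$ and $c=\lceil4T/q\rceil$.
Cover the first list by $\lceil T/q\rceil$ groups of $q$ vectors.
Each group gives an instance with $T\leq n=O(TD)$ and $40q+3\leq n^\eta$ labels.
Find the regression, read $4a$ from the highest floor, and test $\alpha_a$ against the second list.
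Repeating this $O(\log T)$ times makes the error probability negligible.
An algorithm as in the theorem would thus decide Orthogonal Vectors in $T^{2-\epsilon}\log^{O(1)}T$ time for every $D=O(\log T)$, contradicting SETH.~$\Box$

\section{Final Remarks}

Strong $L_0$ regression ranks far more objectives than $L_{0,1}$ regression does.
Nevertheless, on sparse dags and in each fixed dimension $d\geq4$, with $\ell=n^\eta$ labels, the two problems have the same randomized time exponent $1+\eta$ under SETH.
The algorithm relies on dynamic graph structures with large subpolynomial factors, and we make no claim that it is practical.

Several cases remain open.
The lower bound does not cover dimensions 2 and 3, and it does not match the upper bound on dense dags.
Theorem~\ref{thm:ranked} handles $L_{0,2}$ only when regression values must be labels, since an unrestricted solution may use averages that are not known in advance.
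Finally, randomness is used both to make a step and to choose which run to keep, and we have not obtained a deterministic version of Theorem~\ref{thm:closure}.

\end{document}
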